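# Multiple imputation with small donor pools: Minimax rates over all imputation rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mojirsheibani (2007) estimates function-indexed means, with data missing at random, by averaging $N$ imputation estimators, each of which imputes from a random pool of $\ell$ of the $n$ records. We determine, up to constant factors, the smallest worst-case root mean squared uniform error that any imputation rule can reach in this scheme. The result covers every $N$, pool sizes between a fixed power of $n$ and $n/2$, and bounded nondegenerate classes with uniform entropy exponent below 2. It assumes positivity and Hölder conditions, with exponents that do not decrease from the regression functions to the response probability to the covariate density. The rate improves polynomially in $N$ until it meets the unrestricted minimax rate, and it has infinitely many regimes. It depends on the smoothness of the covariate density, although the unrestricted rate in this model does not. Bounded rules, and rules with nonnegative weights such as kernel imputation, have error floors that no number of imputations removes.

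*Keywords:* Missing data; Multiple imputation; Minimax lower bound; Empirical process; Sample splitting

## 1. Introduction

In the classical theory of multiple imputation, the number of imputations affects the variance only through a bounded factor (Rubin, 1987). Mojirsheibani (2007) proposed a nonparametric scheme in which each imputation is computed from a small random part of the sample. His error bounds are governed by the size of that part, and they do not improve when imputations are added. This leaves open how much of the information in the whole sample can be recovered by averaging.

We answer the question for all imputation rules at once. First, we show that kernel rules, and more generally bounded rules, are limited by the pool size. Second, we find the optimal rate for unrestricted rules, jointly in the sample size, the pool size and the number of imputations, with no logarithmic gap. As an application, we obtain the number of imputations that is necessary and sufficient for estimating a distribution function at the full-sample rate.

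Let $(X_i,Y_i,\delta_i)$, $i\le n$, be iid, with $X_i\in[0,1]^d$ and $Z_i=(X_i,Y_i)$. The vector $Y_i$ is seen only if $\delta_i=1$, and $P(\delta=1\mid X,Y)=p(X)$. Write $f$ for the density of $X$ and put
$$f_1=fp,\qquad f_0=f-f_1,\qquad \phi_g(x)=f(x)E[\delta g(Z)\mid X=x].$$
For $g$ in a class $\mathscr G$, the parameter of interest is
$$\mathscr V(g)=Eg(Z)=E\delta g(Z)+\theta(g),\qquad \theta(g)=\int \phi_g f_0/f_1. \tag{1}$$

Let $S_1,\dots,S_N$ be uniformly distributed $\ell$-subsets of $\{1,\dots,n\}$, independent of each other and of the data. In split $r$, the records in $S_r$, complete or not, are the *donors*. The other $m=n-\ell$ records are the *recipients*. An *imputation rule* is any family of real measurable functions $I_g(x;\mathscr D)$ of a point $x$ and the observed parts $\mathscr D$ of $\ell$ unordered records. It may depend on $n,\ell,N$ and the model. The associated estimator is
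$$\widehat{\mathscr V}_{\rm MI}(g)=\frac1n\sum_{i=1}^n\delta_ig(Z_i)+\frac1N\sum_{r=1}^N\hat\theta_r(g),\qquad \hat\theta_r(g)=\frac1m\sum_{i\notin S_r}(1-\delta_i)I_g(X_i;\mathscr D_{S_r}). \tag{2}$$
Following Cheng (1994) and Cheng and Chu (1996), Mojirsheibani (2007, Section 2) uses Nadaraya–Watson regression. This is a rule of the form
$$I_g(x;\mathscr D)=\sum_{j=1}^{\ell}\varphi_j(x)\delta_jg(Z_j),\qquad \varphi_j\ge0,\quad \sum_j\varphi_j\le1, \tag{3}$$
where the weights depend on the donors only through their values of $(X,\delta)$.

For a single mean and unrestricted estimators, the closest results are the lower bounds of Robins et al. (2009) and the higher-order estimators of Robins et al. (2008, 2017). McGrath and Mukherjee (2022) study sample splitting for particular estimators of a related functional. The average in (2) resembles an incomplete $U$-statistic (Blom, 1976) or a subagged estimator (Bühlmann and Yu, 2002). Since averaging reduces variance but not bias, our problem is also related to the bias–variance bounds of Low (1995) and Derumigny and Schmidt-Hieber (2023). It does not reduce to such a bound for $\ell$ observations, because each pool also interacts with all the recipients. We know of no earlier rate for (2) that is optimal over all rules.

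Let $\|\cdot\|_\beta$ be the Hölder norm on $[0,1]^d$, with $\beta=1$ meaning Lipschitz. Fix $0<\beta_1\le\beta_2\le\beta_3$, $L\ge2$ and $0<c_0\le1/4$. The model $\mathscr P$ consists of the laws satisfying

$(\mathscr F)$ $\ f\ge c_0$ and $\|f\|_{\beta_3}\le L$.

$(p)$ $\ p\ge c_0$ and $\|p\|_{\beta_2}\le L$.

$(\mathscr V)$ $\ \|E[\delta g(Z)\mid X=\cdot\,]\|_{\beta_1}\le L$ for all $g\in\mathscr G$.

We write $\mathscr P_0$ for the submodel with $f\equiv1$. The following conditions are assumed throughout.

$(\mathscr G)$ $\ \|g\|_\infty\le1$ for all $g\in\mathscr G$. For some $M<\infty$ and $0<\alpha<2$, the covering numbers satisfy $\log\mathscr N(x,\mathscr G,L_2(Q))\le Mx^{-\alpha}$ for all $x>0$ and all probability measures $Q$.

$(\mathscr G')$ There are $y_0,y_1$ such that $g(x,y_0)$ and $g(x,y_1)$ are free of $x$ for every $g\in\mathscr G$, and differ for at least one $g$.

$(\mathscr L)$ $\ n^\kappa\le\ell\le n/2$ for a fixed $\kappa>0$.

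The nondegeneracy condition $(\mathscr G')$ is used only for lower bounds. It holds for any class of functions of $y$ with a nonconstant member. The risk of a rule is
$$\mathscr R(I)=\sup_{P\in\mathscr P}\Big(E\sup_{g\in\mathscr G}|\widehat{\mathscr V}_{\rm MI}(g)-\mathscr V(g)|^2\Big)^{1/2}.$$

The setting of Mojirsheibani (2007) corresponds to $\beta_1=\beta_2=\beta_3=1$. (Smoothness of $p$ enters there when the bias bound is applied to $g\equiv1$.) The almost sure rate in his Theorem 2.4 is never faster than $\ell^{-1/(2+\alpha+d)}$. Our first result limits what rules of his kind can achieve.

**Theorem 1.1.** *For every $N\ge1$:*

(a) *If $|I_g|\le B_0$ for a constant $B_0$, then, even with $\mathscr P_0$ in place of $\mathscr P$,*
$$\mathscr R(I)\gtrsim \ell^{-2(\beta_1+\beta_2)/d}+(N\ell^2)^{-(\beta_1+\beta_2)/(2\beta_1+2\beta_2+d)}.$$

(b) *If $I$ has the form (3), then $\mathscr R(I)\gtrsim\ell^{-(\beta_1+\beta_3)/d}$.*

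In the Lipschitz case, the two floors are $\ell^{-4/d}$ and $\ell^{-2/d}$.

**Remark 1.1.** Suprema over $\mathscr G$ are assumed measurable, and $n$ is sufficiently large. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n,\ell,N$ or $P$. Our lower bounds concern mean squared error. We do not claim them for convergence in probability.

## 2. Unrestricted imputation rules and the optimal rate

Put $s_k=\beta_1+(k-1)\beta_3$ and $t_k=\beta_1+k\beta_2$. For $k\ge1$, define
$$\Delta_{1,k}=(N\ell^k)^{-\frac{s_k}{2s_k+(k-1)d}},\qquad
\Delta_{2,k}=(N\ell^k)^{-\frac{t_k}{2t_{k-1}+(k-1)d}},\qquad
\Delta_{3,k}=(Nn\ell^k)^{-\frac{t_k}{2t_k+kd}}. \tag{4}$$
Let $r_n=n^{-1/2}\vee n^{-2t_1/(2t_1+d)}$. This is the unrestricted rate found by Robins et al. (2009, 2017).

**Theorem 2.1.** *Under the conditions of Section 1, for every $N\ge1$,*
$$\inf_I\mathscr R(I)\asymp\varepsilon_*:=r_n\vee\max_{k\ge1}\big(\Delta_{1,k}\vee\Delta_{2,k}\vee\Delta_{3,k}\big).$$
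*For the model $\mathscr P_0$, the same holds with the terms $\Delta_{1,k}$, $k\ge2$, deleted.*

Thus pools whose size is any fixed power of $n$ suffice for the full-sample rate, provided $N$ is a large enough power of $n$.

**Remark 2.1.** The three families can be interpreted as follows. The terms of the Taylor expansion of $\theta(g)$ must be estimated from clusters of nearby records. The scheme examines about $N\ell^k$ sets of $k$ donors, which gives $\Delta_{1,k}$. If $f$ is smoother than $p$, the fine oscillations of $f_0$ mirror those of $f_1$, so a recipient can replace one donor. There are about $Nn\ell^k$ sets of $k$ donors and one recipient, which gives $\Delta_{3,k}$. Even infinitely many recipients supply $f_0$ only linearly, which gives $\Delta_{2,k}$. When $\beta_2=\beta_3$, the first family dominates the other two.

**Remark 2.2.** The lower bound uses moment-matching priors, as in Lepski et al. (1999), on the cellwise perturbations of Birgé and Massart (1995) and Robins et al. (2009). The additional step, (7) below, handles a quantity that depends on the unknown parameter. The upper bound builds on the multilinear estimators of Kerkyacharian and Picard (1996) and Robins et al. (2008), with a truncation of the type of Smolyak (1963). We assign the recipient to the finest factor $f_0$ and enlarge the index set to remove logarithms. The resulting rule has signed weights and uses the smoothness exponents. It is not intended for practical use.

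**Proof of Theorem 2.1.** The exponents in (4) are bounded away from zero. By $(\mathscr L)$, only boundedly many $k$ can therefore give a term above $n^{-1/2}$, and $n^{-1/2}\le\varepsilon_*\le n^{-c}$.

1\. *Reduction of the lower bound to one pool.* Fix $g$ whose values $g_0,g_1$ at $y_0,y_1$ differ. We use laws with $Y\in\{y_0,y_1\}$, $\int f_0=1/2$ and $f_0\ge1/4$. Let $\phi$ be the subdensity of $X$ on $\{\delta=1,Y=y_1\}$, and let $\theta=\int\phi f_0/f_1$. Then $\theta(g)=g_0/2+(g_1-g_0)\theta$.

First take $f_0=f_1=1/2$ and $\phi\equiv\theta\in[1/4,3/8]$. By the mean value theorem and the Cramér–Rao inequality, a statistic of $n'$ records with bias at most $1/32$ throughout this family has variance at least $c/n'$ somewhere in it. Here $\mathscr V(g)$ is a nonconstant affine function of $\theta$, so $\mathscr R(I)\gtrsim n^{-1/2}$.

Now write $I=(I_g-g_0)/(g_1-g_0)$ and form $\hat\theta_r$ from $I$ as in (2). Removing the sample means of $\delta g$ and $1-\delta$ costs $O(n^{-1/2})$. Hence $N^{-1}\sum_r\hat\theta_r$ estimates $\theta$ with root mean squared error at most $\varepsilon$, where $\varepsilon$ is a constant multiple of the original risk. The $\hat\theta_r$ are iid given the data, so $\operatorname{Var}_P\hat\theta_1\le N\varepsilon^2$.

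Put $T=\int I(x;\mathscr D)f_0(x)\,dx$. Conditioning on the donors gives
$$\operatorname{Var}_P\hat\theta_1=\operatorname{Var}_PT+m^{-1}E_P\Big[\int I^2f_0-T^2\Big].$$
Since $T^2\le\frac12\int I^2f_0$, we obtain
$$|E_PT-\theta|\le\varepsilon,\qquad \operatorname{Var}_PT\le N\varepsilon^2,\qquad E_P\int I^2\le8Nn\varepsilon^2. \tag{5}$$
In the one-parameter family above, $T$ is a statistic of $\ell$ records. Thus $\varepsilon\gtrsim(N\ell)^{-1/2}=\Delta_{1,1}$.

2\. *The remaining lower bounds.* Choose a smooth $\psi$, compactly supported in $(0,1)^d$, with $|\psi|\le1$, $\int\psi=0$ and $\int\psi^s>0$ for all integers $s\ge2$. Three disjoint translates of a nonnegative bump, with coefficients $1,-\frac12,-\frac12$, will do. Partition the cube into cells $v$ of side $h$, and let $\psi_v$ be the copy of $\psi$ rescaled to cell $v$. For $\iota\in\{0,1\}$, $\xi_v\in\{-1,1\}$ and $\lambda_v\in[-1,1]$, set on cell $v$
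$$\phi=\tfrac14+\sigma\xi_v\psi_v,\qquad f_1=\tfrac12+\tau\lambda_v\psi_v,\qquad f_0=\tfrac12-\iota\tau\lambda_v\psi_v. \tag{6}$$
Here $\sigma=a_0h^{\beta_1}$, while $\tau=a_0h^{\beta_3}$ if $\iota=0$ and $\tau=a_0h^{\beta_2}$ if $\iota=1$. For a small constant $a_0\le1/16$, these laws lie in $\mathscr P$. When $\iota=1$ they lie in $\mathscr P_0$.

Let $L_q$ be the Legendre polynomial of degree $q\ge1$, so that $|L_q|\le1$ on $[-1,1]$. For $z\in[0,1/2]$, draw the pairs $(\xi_v,\lambda_v)$ independently, with density $1+z\xi L_q(\lambda)$ relative to the uniform law. Write $E_z$ for expectation over both the parameters and the data.

The following is proved in Section 4. Let $\mathscr D$ be a sample of size $n'\le h^{-d}$. Let $T=T_0(\mathscr D)+\sum_v\lambda_vT_v(\mathscr D)$ have square-integrable coefficients and satisfy $|E_PT-\theta|\le\varepsilon$ on the family (6). Then either $\varepsilon\ge c\sigma\tau^q$, or for some $z$,
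$$c\le h^{-d}(n'h^d)^q\{n'h^dV+\tau^{-2}W\},\qquad V=\operatorname{Var}_zT,\quad W=E_z\operatorname{Var}_z(T\mid\mathscr D). \tag{7}$$
Moreover,
$$W\le V\le\sup_P\operatorname{Var}_PT+2\varepsilon^2+Ch^d\sigma^2\tau^2. \tag{8}$$
These constants do not depend on $a_0$, once it is small. The last term of (8) contributes at most $Ca_0^2$ to (7). We fix $a_0$ so small that this term can be dropped after halving $c$.

For the $T$ of Step 1, we have $T_v=-\iota\tau\int I\psi_v$. Therefore
$$W\le\sum_vE_zT_v^2\le\iota\tau^2h^dE_z\int I^2. \tag{9}$$
Suppose $\ell h^d\le1$. If $\iota=0$ and $q=k-1\ge1$, then $W=0$, and (5), (7) and (8) give
$$\varepsilon^2\gtrsim\min\{h^{2s_k},\ (N\ell^kh^{(k-1)d})^{-1}\}.$$
If $\iota=1$ and $q=k$, the expression in braces in (7) is bounded by $CN\varepsilon^2\min\{\tau^{-2},nh^d\}$, apart from the dropped term. Hence
$$\varepsilon^2\gtrsim\min\{h^{2t_k},\ h^{2\beta_2}(N\ell^kh^{(k-1)d})^{-1}\},\qquad
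\varepsilon^2\gtrsim\min\{h^{2t_k},\ (Nn\ell^kh^{kd})^{-1}\}.$$
In each of these three minima, let $h_*$ equate the two entries. The common values are $\Delta_{1,k}^2$, $\Delta_{2,k}^2$ and $\Delta_{3,k}^2$, respectively. If $\ell h_*^d\le1$, take $h=1/\lceil1/h_*\rceil$. Otherwise the second entry is at most $(N\ell)^{-1}$, and Step 1 already gives the bound.

Finally, apply (7) to the conditional mean of $N^{-1}\sum_r\hat\theta_r$ given the data, with $n'=n$, $\iota=q=1$ and $W=0$. This gives $\varepsilon^2\gtrsim\min\{h^{2t_1},(n^2h^d)^{-1}\}$ whenever $nh^d\le1$. Balancing as before, and using $\varepsilon\gtrsim n^{-1/2}$, yields $\varepsilon\gtrsim r_n$. The lower bound follows. Only the terms $\Delta_{1,k}$, $k\ge2$, used laws outside $\mathscr P_0$.

3\. *Reduction of the upper bound to monomials.* For now, let the rule use the serial numbers of the recipient and the donors. Put $b=\min\{1/4,(\beta_2\wedge1)/(2d)\}$ and fix an integer $q_0\ge1/(2\kappa b)$. Partition $\{1,\dots,n\}$ into nearly equal folds $F_0,\dots,F_{q_0+1}$. Set
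$$S_{r,0}=F_0\setminus S_r,\quad n_0=n;\qquad S_{r,a}=F_a\cap S_r,\quad n_a=\ell\quad(a\ge1).$$
Call split $r$ *good* if $|S_{r,a}|\ge n_a/(4q_0+8)$ for every $a$. By Hoeffding's inequality for sampling without replacement, a split is bad with probability at most $Ce^{-c\ell}$. On bad splits we impute zero, at a cost of $o(n^{-1/2})$ in the risk.

On a good split, estimate $f_1$ from $S_{r,q_0+1}$ by a histogram with about $\ell^{1/2}$ cubes, clipped to $[c_0^2,L]$. Call it $\hat f_1$. The Hölder bound on its bias and the binomial moment bounds give
$$E\int|1-f_1/\hat f_1|^{2q_0}\le C\ell^{-2bq_0}\le C/n.$$
In (1), substitute
$$\frac1{f_1}=\frac1{\hat f_1}\sum_{s<q_0}\Big(1-\frac{f-f_0}{\hat f_1}\Big)^s+\frac1{f_1}\Big(1-\frac{f_1}{\hat f_1}\Big)^{q_0}.$$
Since $|\phi_g|\le f_1$, the last term contributes $O(n^{-1/2})$ to the risk. It remains to estimate boundedly many monomials
$$\int w_r\prod_{a=0}^Ku_a,\qquad u_0=f_0,\quad u_1=\phi_g,\quad u_a\in\{f_0,f\}\ \ (a\ge2), \tag{10}$$
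with $K\le q_0$. The function $w_r$ is determined by $\hat f_1$ and satisfies $|w_r|\le C$. In $\mathscr P_0$, the factors $f$ are omitted.

Fix one monomial. Let $O$ be the set of indices of its factors $f_0$. According as $u_a$ is $\phi_g$, $f_0$ or $f$, let $\gamma_a$ be $\beta_1$, $\beta_2$ or $\beta_3$, and let $\zeta_{a,i}$ be $\delta_ig(Z_i)$, $1-\delta_i$ or $1$. Then $\|u_a\|_{\gamma_a}\le C$.

4\. *The rule.* Let $\Pi_j$ be the $L_2$ projection onto piecewise polynomials of degree at most $\lceil\beta_3\rceil$ on dyadic cubes of side $2^{-j}$. Put $D_j=\Pi_j-\Pi_{j-1}$, with $\Pi_{-1}=0$. The kernels are symmetric. By scaling and Taylor's theorem,
$$|D_j(x,y)|\le C2^{jd},\qquad \int\big(|D_j(x,y)|+|\Pi_j(x,y)|\big)dy\le C,\qquad \|D_ju_a\|_\infty\le C2^{-j\gamma_a}. \tag{11}$$
For a vector $\mathbf j=(j_0,\dots,j_K)$ of nonnegative integers, put
$$\chi(\mathbf j)=\frac{|O|\,\mathbf 1\{j_0=\max_{a\in O}j_a\}}{\#\{a\in O:j_a=j_0\}}.$$
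By symmetry among the factors $f_0$, the integral (10) equals $\sum_{\mathbf j}\chi(\mathbf j)\int w_r\prod_aD_{j_a}u_a$.

The *layers* of $\mathbf j$ are the sets $\{a:j_a\ge s\}$, $1\le s\le\max_aj_a$, counted with multiplicity. Let $\rho(\mathbf j)$ be the minimum, over nonempty sets $B$, of the number of layers different from $B$. For a constant $0<\eta\le\beta_1/2$ chosen below, define
$$\langle\mathbf j\rangle=\sum_a\gamma_aj_a-\eta\rho(\mathbf j),\qquad \Lambda=\{\mathbf j:\langle\mathbf j\rangle\le J\},\qquad 2^{-J}=\varepsilon_*.$$
Raising a coordinate by one changes or adds one layer, so it raises $\langle\mathbf j\rangle$ by at least $\beta_1/2$. Thus $\Lambda$ is finite and is closed under lowering coordinates.

A vector with $\rho(\mathbf j)=\rho$ is an integer multiple of some $\mathbf 1_B$ plus an element of $\{0,\dots,\rho\}^{K+1}$. Hence at most $C(1+\rho)^{K+1}$ such vectors have $\langle\mathbf j\rangle$ in a given unit interval. For every $c'>0$, it follows that
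$$\sup_x\sum_{x<\langle\mathbf j\rangle\le x+1}2^{-c'\rho(\mathbf j)}\le C(c'). \tag{12}$$
In particular, discarding the indices outside $\Lambda$ changes (10) by at most
$$C\sum_{\langle\mathbf j\rangle>J}2^{-\langle\mathbf j\rangle-\eta\rho(\mathbf j)}\le C\varepsilon_*.$$

We estimate (10) by
$$\sum_{\mathbf j\in\Lambda}\chi(\mathbf j)\int w_r\prod_{a=0}^K\hat u^{(r)}_{a,j_a},\qquad \hat u^{(r)}_{a,j}(x)=\frac1{|S_{r,a}|}\sum_{i\in S_{r,a}}\zeta_{a,i}D_j(x,X_i). \tag{13}$$
Only the factor $a=0$ involves recipients. It is a sum of terms containing $1-\delta_i$, and $|S_{r,0}|$ is determined by the donors' serial numbers. So (13) has the form of $\hat\theta_r(g)$ in (2).

5\. *The stochastic error.* For nonempty $A\subseteq\{0,\dots,K\}$, put $M_A=\min\{n^{|A|},N\prod_{a\in A}n_a\}$ and
$$U_{A,\mathbf j}(g)=\frac1N\sum_{r\ \rm good}\int w_r\prod_{a\in A}\big(\hat u^{(r)}_{a,j_a}-D_{j_a}u_a\big)\prod_{a\notin A}D_{j_a}u_a.$$
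The remaining error is $\sum_A\sum_{\mathbf j\in\Lambda}\chi(\mathbf j)U_{A,\mathbf j}$. We prove in Section 4 that
$$E\sup_g|U_{A,\mathbf j}(g)|^2\le\frac C{M_A}\,2^{d(\sum_{a\in A}j_a-\max_{a\in A}j_a)}\prod_{a\notin A}2^{-2\gamma'_aj_a}, \tag{14}$$
where $\gamma'_1=(1-\alpha/2)\beta_1$ and $\gamma'_a=\gamma_a$ otherwise. For $A=\{a\}$, this also holds with $\Pi_{j_a}$ in place of $D_{j_a}$.

Define $x_A$ by $M_A=\varepsilon_*^{-2-x_A}$. Since $\varepsilon_*^{-2}\le n\wedge N\ell\le M_A\le n^{K+1}$ and $\varepsilon_*\le n^{-c}$, we have $0\le x_A\le C$.

Suppose first that $A=\{a\}$. With the other coordinates fixed, $j_a\mapsto\chi(\mathbf j)\mathbf 1_\Lambda(\mathbf j)$ is bounded, is finitely supported, and has at most three jumps. The sum over $j_a$ therefore telescopes into boundedly many projections $\Pi_j$. By (14), the sums over the other coordinates converge geometrically. The contribution to the risk is at most $CM_A^{-1/2}\le C\varepsilon_*$.

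To treat larger $A$, note that the definition of $\varepsilon_*$ gives, for $k\ge1$,
$$N\ell^k\ge\varepsilon_*^{-2-(k-1)d/s_k},\qquad N\ell^k\ge\varepsilon_*^{-2-((k-1)d-2\beta_2)/t_k},\qquad Nn\ell^k\wedge n^{k+1}\ge\varepsilon_*^{-2-kd/t_k}. \tag{15}$$
For $k=1$, the bound on $n^{k+1}$ follows from $\varepsilon_*\ge r_n$. It extends by induction, because $n\ge\varepsilon_*^{-d/(2t_1)}$ and
$$\frac{k+1}{t_{k+1}}-\frac k{t_k}=\frac{\beta_1}{t_kt_{k+1}}\le\frac1{3t_1}.$$

Call a nonempty set $B$ *admissible* if $0\in B$ or $B\cap O=\emptyset$. If $\chi(\mathbf j)\ne0$, all layers of $\mathbf j$ are admissible. Put
$$\gamma(B)=\sum_{a\in B}\gamma_a,\qquad e_A(B)=d(|A\cap B|-1)_+-2\beta_2\mathbf 1\{0\in B\setminus A\}.$$
We claim that $e_A(B)\le x_A\gamma(B)$ whenever $\emptyset\ne A\subseteq B$ and $B$ is admissible. We may assume $e_A(B)>0$, so that $k=|A|\ge2$. Both entries of $M_A$ must be shown to be at least $\varepsilon_*^{-2-e_A(B)/\gamma(B)}$. For the entry $n^k$, this follows from (15) and $\gamma(B)\ge t_{k-1}$. For the other entry there are three cases.

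- If $0\notin B$, then $B\cap O=\emptyset$ and $\gamma(B)\ge s_k$. Use the first bound in (15). This case cannot occur in $\mathscr P_0$.
- If $0\in B\setminus A$, then $\gamma(B)\ge t_k$. Use the second bound.
- If $0\in A$, the entry is $Nn\ell^{k-1}$. Use the third bound, with $k-1$ in place of $k$.

This proves the claim.

Now let $|A|\ge2$. For nonempty $A'\subsetneq A$, we have $M_A\ge\ell M_{A'}$ and $\ell\ge\varepsilon_*^{-2\kappa}$. Thus $x_A\ge x_{A'}+2\kappa\ge2\kappa$. Let $B_A$ be the smallest admissible set containing $A$. Then every admissible $B$ satisfies
$$e_A(B)\le x_A\gamma(B)-2\kappa\beta_1\mathbf 1\{B\ne B_A\}. \tag{16}$$
Indeed, if $B\supseteq A$, use $e_A(B)\le e_A(B_A)\le x_A\gamma(B_A)$. If $A\cap B$ is a nonempty proper subset of $A$, apply the claim to $A\cap B$. If $A\cap B$ is empty, then $e_A(B)\le0$.

Choose $\eta$ so small that $\eta x_A\le\kappa\beta_1$ for all $A$. When $\chi(\mathbf j)\neq0$, summing (16) over the layers gives
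$$d\Big(\sum_{a\in A}j_a-\max_{a\in A}j_a\Big)-2\beta_2j_0\mathbf 1\{0\notin A\}\le x_A\langle\mathbf j\rangle-\kappa\beta_1\rho(\mathbf j).$$
By Minkowski's inequality, (14) and (12), the contribution of $A$ to the risk is at most
$$CM_A^{-1/2}\sum_{\langle\mathbf j\rangle\le J}2^{(x_A\langle\mathbf j\rangle-\kappa\beta_1\rho(\mathbf j))/2}\le CM_A^{-1/2}2^{x_AJ/2}=C\varepsilon_*.$$

6\. *Removal of the serial numbers.* Renumbering the records by a fixed permutation does not change the risk, since the data are iid and the pools are uniform. Average the estimator over all permutations. By convexity, the risk does not increase. The result has the form (2), with a rule that depends only on $X_i$ and the unordered donors. □

## 3. Applications to distribution function estimation

### 3.1. The number of imputations

Solving (4) for $N$ gives the following consequence of Theorem 2.1.

**Corollary 3.1.** *Under the conditions of Theorem 2.1, let $r_n\le\varepsilon\le1$. Risk $O(\varepsilon)$ is attainable if and only if $N\gtrsim N_*$, where*
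$$N_*=\varepsilon^{-2}\max_{k\ge1}\ \ell^{-k}\max\Big\{\varepsilon^{-(k-1)d/s_k},\ \varepsilon^{-((k-1)d-2\beta_2)/t_k},\ n^{-1}\varepsilon^{-kd/t_k}\Big\}.$$
*In $\mathscr P_0$, the first entry is omitted for $k\ge2$.*

### 3.2. The Lipschitz case

Take $\mathscr G=\{\mathbf 1\{y\le t\}:t\in\mathbb R\}$, as in Cheng and Chu (1996). This VC class satisfies $(\mathscr G)$ and $(\mathscr G')$. Let $\beta_1=\beta_2=\beta_3=1$ and $\varepsilon=r_n$.

**Example 1** (*Root-$n$ estimation*). For $d\le4$,
$$N_*=\max_{k\ge1}\ n^{1+(k-1)d/(2k)}\ell^{-k}.$$
For each $k\ge2$, the $k$th term is the largest when $n^{d/(2k(k+1))}\le\ell\le n^{d/(2k(k-1))}$. So there are infinitely many regimes as the pool size ranges over powers of $n$.

For $d=3$, the choice $N\asymp n/\ell$ suffices exactly when $\ell\gtrsim n^{3/4}$. With uniform covariates, it suffices exactly when $\ell\gtrsim n^{1/4}$, and the binding term is $\Delta_{2,3}$. By Theorem 1.1(a), bounded rules with $N\asymp n/\ell$ still need $\ell\gtrsim n^{3/4}$ in that case.

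**Example 2** (*Higher dimensions*). For $d>4$ we have $r_n=n^{-4/(4+d)}$. By Theorem 1.1(b), no rule of the form (3) attains this rate, whatever $\ell$ and $N$ are.

Take $d=8$ and $\ell\ge n^{4/9}$. Then $N_*=(n/\ell)^2$ in $\mathscr P$, whereas $N_*=n/\ell$ in $\mathscr P_0$. For smaller pools in $\mathscr P_0$, we get $N_*=n^{13/9}/\ell^2$ when $n^{7/18}\le\ell\le n^{4/9}$, and $N_*=n^{11/6}/\ell^3$ when $n^{3/10}\le\ell\le n^{7/18}$. These two values come from $\Delta_{3,2}$ and $\Delta_{2,3}$. Hence none of the three families in (4) is redundant.

## 4. Proofs of auxiliary results

We use two lemmas. Below, the $R_i$ are independent Rademacher variables.

**Lemma 4.1.** *Let $\mu_i$ be finitely many signed measures with total variation at most $b_i$. Suppose that $\sup_g|\mu_i(g)|\le\vartheta b_i$, where $0<\vartheta\le1$. Then*
$$E\sup_g\Big|\sum_iR_i\mu_i(g)\Big|^2\le C\vartheta^{2-\alpha}\sum_ib_i^2.$$

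For the second lemma, consider the family (6) with its prior. Let $\nu_v$ be the number of records of $\mathscr D$ in cell $v$, and let $H_v=\xi_vL_q(\lambda_v)/(1+z\xi_vL_q(\lambda_v))$.

**Lemma 4.2.** *Given $\mathscr D$, the pairs $(\xi_v,\lambda_v)$ are independent. For $e=0,1$,*
$$|E_z[H_v\lambda_v^e\mid\mathscr D]|\le24^{\nu_v}\sigma\tau^{q-e}\mathbf 1\{\nu_v\ge q+1-e\},\qquad \operatorname{Var}_z(\lambda_v\mid\mathscr D)\ge3^{-\nu_v-1}.$$

**Proof of Lemma 4.1.** Put $\bar b^2=\sum b_i^2$, and let $Q$ be the probability measure proportional to $\sum b_i|\mu_i|$. By Cauchy–Schwarz,
$$\sum_i\mu_i(g-g')^2\le\bar b^2\|g-g'\|_{L_2(Q)}^2.$$
The process is sub-Gaussian for the distance whose square is on the left, and its variances are at most $\vartheta^2\bar b^2$. Dudley's entropy bound (van der Vaart and Wellner, 1996, Section 2.2) therefore bounds the $L_2$ norm of the supremum by $C\bar b\,(\vartheta+\int_0^{2\vartheta}x^{-\alpha/2}dx)$. □

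**Proof of Lemma 4.2.** Relative to $\sigma=\tau=0$, a record in cell $v$ has likelihood $1+\sigma\xi_vx+\tau\lambda_vx'$, where $x,x'$ depend on the record and $|x|,|x'|\le4$. This likelihood lies in $[1/2,3/2]$. The posterior thus factorizes over cells, and in cell $v$ its density relative to the prior is at least $3^{-\nu_v}$. The variance bound follows because $\lambda_v$ is uniform under the prior.

The conditional expectation is a ratio with denominator at least $2^{-\nu_v}$. Its numerator is the uniform average of $\xi L_q(\lambda)\lambda^e$ times the product of the $\nu_v$ likelihoods. Expand that product into $3^{\nu_v}$ terms. By orthogonality, a term survives only if it has at least one factor $\sigma\xi x$ and at least $q-e$ factors $\tau\lambda x'$. Each such term is at most $4^{\nu_v}\sigma\tau^{q-e}$ in absolute value. □

**Proof of (7) and (8).** On cell $v$,
$$f_0/f_1=1+(1+\iota)\sum_{s\ge1}(-2\tau\lambda_v\psi_v)^s.$$
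Since $\int\psi=0$ and $\tau\le\sigma$, each cell contributes $h^d(1/4+O(\sigma\tau))$ to $\theta$. The cells are independent, so $\operatorname{Var}_z\theta\le Ch^d\sigma^2\tau^2$. The law of total variance gives (8).

The same expansion shows that $E_z\theta$ is affine in $z$, with slope
$$(1+\iota)\sigma\sum_{s\ge q}(-2\tau)^sE_0[\lambda^sL_q(\lambda)]\int\psi^{s+1}.$$
For small $a_0$ the term $s=q$ dominates, so the slope has absolute value at least $8c\sigma\tau^q$ for some $c>0$. If $\varepsilon<c\sigma\tau^q$, the mean value theorem gives a $z$ with $|dE_zT/dz|\ge4c\sigma\tau^q$.

Put $\bar H_v=E_z[H_v\mid\mathscr D]$, $\Gamma_v=\operatorname{Cov}_z(H_v,\lambda_v\mid\mathscr D)$ and $\Sigma_v=\operatorname{Var}_z(\lambda_v\mid\mathscr D)$. The score of the prior is $\sum_vH_v$. By posterior independence,
$$\frac{d}{dz}E_zT=E_z\Big[T\sum_v\bar H_v\Big]+\sum_vE_z[T_v\Gamma_v],\qquad W=\sum_vE_z[T_v^2\Sigma_v].$$
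Every cell has probability $h^d$ under every law in (6). The cell memberships of the records are therefore independent of the parameters. Given these memberships, the $\bar H_v$ are independent and centered. By Cauchy–Schwarz,
$$\Big|\frac{d}{dz}E_zT\Big|^2\le2V\sum_vE_z\bar H_v^2+2W\sum_vE_z[\Gamma_v^2/\Sigma_v].$$
Since $\nu_v$ is binomial with mean $n'h^d\le1$, we have $E[C^{\nu_v}\mathbf 1\{\nu_v\ge s\}]\le C'(n'h^d)^s$. Lemma 4.2 now bounds the two sums by
$$Ch^{-d}(n'h^d)^{q+1}\sigma^2\tau^{2q}\qquad\text{and}\qquad Ch^{-d}(n'h^d)^q\sigma^2\tau^{2q-2}.$$
Dividing by $\sigma^2\tau^{2q}$ gives (7). □

**Proof of (14).** For $\mathbf i\in\prod_{a\in A}F_a$, put
$$\pi_{\mathbf i}=\frac1N\sum_{r\ \rm good}\prod_{a\in A}\frac{\mathbf 1\{i_a\in S_{r,a}\}}{|S_{r,a}|}.$$
Define $w_{\mathbf i}(x)$ in the same way, with $w_r(x)$ inserted in the sum. Then $|w_{\mathbf i}|\le C\pi_{\mathbf i}$. The variable $\pi_{\mathbf i}$ is an average of $N$ iid nonnegative terms bounded by $C\prod_{a\in A}n_a^{-1}$. By symmetry, their mean is at most $\prod_{a\in A}|F_a|^{-1}$. Hence
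$$E\sum_{\mathbf i}\pi_{\mathbf i}^2\le C/M_A. \tag{17}$$

Condition on the splits and on the fold $F_{q_0+1}$. Symmetrize successively in the independent folds $F_a$, $a\in A$ (van der Vaart and Wellner, 1996, Lemma 2.3.6). At the cost of a constant factor, this replaces $U_{A,\mathbf j}(g)$ by
$$\sum_{\mathbf i}\int w_{\mathbf i}(x)\prod_{a\in A}R_{i_a}\zeta_{a,i_a}D_{j_a}(x,X_{i_a})\prod_{a\notin A}D_{j_a}u_a(x)\,dx. \tag{18}$$
Let $a^*\in A$ have the largest level, denoted $j^*$, and put
$$\Theta=\prod_{a\in A\setminus\{a^*\}}2^{dj_a}\prod_{a\notin A\cup\{1\}}2^{-2\gamma_aj_a}.$$
By (11), $E|D_j(x,X)|\le C$ and $ED_j(x,X)^2\le C2^{jd}$.

If $1\in A$, then (18) has the form $\sum_{i\in F_1}R_ic_ig(Z_i)$. The coefficients $c_i$ involve neither $g$ nor the signs in $F_1$. Distinct products of the other signs are orthogonal. Applying Cauchy–Schwarz to each integral, with respect to $|D_{j^*}(x,X_{i_{a^*}})|\,dx$, gives $E\sum_ic_i^2\le C\Theta\sum_{\mathbf i}\pi_{\mathbf i}^2$. Lemma 4.1 with $\vartheta=1$, together with (17), proves (14).

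If $1\notin A$, write (18) as $\sum_{i\in F_{a^*}}R_i\mu_i(g)$, where
$$\mu_i(g)=\zeta_{a^*,i}\int D_{j^*}(x,X_i)\,G_i(x)\,D_{j_1}\phi_g(x)\,dx.$$
The function $G_i$ collects the remaining factors, and involves neither $g$ nor the fold $F_{a^*}$. By orthogonality,
$$EG_i(x)^2\le C\Theta\sum_{\mathbf i:\,i_{a^*}=i}\pi_{\mathbf i}^2.$$
Now $D_{j_1}\phi_g(x)=E[\delta g(Z)D_{j_1}(x,X)]$ is the integral of $g$ against a signed measure of total variation at most $C$. It is also bounded by $C2^{-\beta_1j_1}$. So Lemma 4.1 applies with $\vartheta=2^{-\beta_1j_1}$ and $b_i=C\int|D_{j^*}(x,X_i)G_i(x)|\,dx$. Cauchy–Schwarz gives $Eb_i^2\le C\int EG_i^2$, and (14) follows from (17).

Only the $L_1$ bound on the kernel of factor $a^*$ was used. That kernel may therefore be replaced by $\Pi_{j^*}$. □

**Proof of Theorem 1.1.** (a) Use Steps 1 and 2 with $\iota=q=1$. For a bounded rule, $V\le C$, and (9) gives $W\le C\tau^2h^d$. Thus either $\varepsilon\gtrsim h^{t_1}$ or
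$$c\le V\ell^2h^d+C\ell h^d.$$
Taking $h^d$ to be a small multiple of $\ell^{-2}$ excludes the second alternative and gives the first term.

For the second term, put $h_*=(N\ell^2)^{-1/(2t_1+d)}$. If $\ell h_*^d\le1$, take $h$ to be a small multiple of $h_*$. By (5) and (8), both alternatives then give $\varepsilon\gtrsim h_*^{t_1}$. If $\ell h_*^d>1$, then $h_*^{t_1}\le(N\ell)^{-1/2}\lesssim\varepsilon$.

(b) Take a smooth bump $0\le\omega\le1$, compactly supported in $(0,1)^d$, with integral $\bar\omega>0$. Let $\omega_v$ be its copies on cells of side $h$, and put $\omega_*=\sum_v\omega_v$. Choose $h\asymp\ell^{-1/d}$ with $\ell h^d\le\bar\omega^2/20$. Put $\sigma=a_0h^{\beta_1}$ and $\tau=a_0h^{\beta_3}$. For iid fair bits $\lambda_v\in\{0,1\}$, set
$$f_0=\tfrac12,\qquad f_1=\frac{u}{2\int u},\qquad u=1+\tau\sum_v\lambda_v\omega_v.$$
Let $Y\in\{y_0,y_1\}$ and $P(Y=y_1\mid X)=\frac12+\sigma\mu(X)$, where $\mu$ is $0$, $\omega_*$ or $\sum_v(\lambda_v-\frac12)\omega_v$. For small $a_0$, all these laws lie in $\mathscr P$.

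Put $W_j=\frac12\delta_j\int\varphi_j$, so that $W_j\ge0$ and $\sum_jW_j\le\frac12$. Subtracting the bias of $\widehat{\mathscr V}_{\rm MI}(g)$ at $\mu=0$ from its bias at the other two choices gives, for every $\lambda$,
$$\Big|E\sum_jW_j\mu(X_j)-\tfrac12\int\mu\Big|\le C\mathscr R(I)/\sigma. \tag{19}$$
We may assume that the right side is at most $\bar\omega/4$, since otherwise the result is immediate. The choice $\mu=\omega_*$ and Cauchy–Schwarz then give $E\sum_jW_j\omega_*(X_j)^2\ge\bar\omega^2/8$.

Suppose that a complete donor $j$ lies in cell $v$. Changing $\lambda_v$ from 0 to 1 multiplies the likelihood of the donors' values of $(X,\delta)$ by at least
$$(1+\tau\omega_*(X_j))(1+\tau h^d)^{-\ell}\ge\exp\{\tau\omega_*(X_j)/2-\tau\ell h^d\}.$$
The logistic function has slope at least $1/5$ on $[0,1/2]$ and at most $1/4$ everywhere. The posterior mean of $\lambda_v-\frac12$, given those values, is therefore at least $\tau\omega_*(X_j)/10-\tau\ell h^d/4$.

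Finally, average (19) over $\lambda$ with the third choice of $\mu$, whose integral has mean zero. This yields
$$C\mathscr R(I)/\sigma\ge\tau\big(\bar\omega^2/80-\ell h^d/8\big)\ge\tau\bar\omega^2/160.$$
Hence $\mathscr R(I)\gtrsim\sigma\tau\asymp\ell^{-(\beta_1+\beta_3)/d}$. □
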